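\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\mc#1{\mathcal{#1}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\w{\mathsf{w}}
\def\tr{\operatorname{tr}}
\def\ld{\operatorname{ld}}
\def\diag{\operatorname{diag}}
\def\Remp{R_{\mathrm{emp}}}
\def\mn#1{|\!|\!|#1|\!|\!|}

\title{Feature Spectrum and Generalization of\\ Hypergraph Collaborative Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hypergraph collaborative networks predict labels by filtering vertex and hyperedge features through a hypergraph. For a single layer trained on $n$ samples by $T$ steps of stochastic gradient descent with learning rate $\eta$, Ng, Wu and Yip proved a generalization bound that is exponential in $T$. Under the same assumptions, we bound the gap by the spectrum of the filtered features. If $k$ eigenvalues exceed a threshold of order $1/(\eta T)$, they contribute $\sqrt{k/n}$ up to a logarithm. Every other eigenvalue $\lambda$ contributes only $\eta T\lambda/n$. The fast rate of convex learning therefore survives in the tail of the spectrum, although the loss is nonconvex and the tail is coupled to unstable directions. The bound holds with high probability for every learning rate and number of steps, and it covers momentum. For every prescribed spectrum we prove a lower bound that matches it up to logarithmic factors in the gap and in the threshold. When $k=0$, the bounds on the expected gap match up to a constant.
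\end{abstract}

\section{Introduction}

Relational data, such as citations and coauthorships, often describe groups of objects. Graph convolution networks \cite{kw} exploit pairwise relations, and hypergraph networks \cite{feng} extend them to groups. The hypergraph collaborative network (HCoN) \cite{wyn} also uses features attached to the groups themselves.

Ng, Wu and Yip \cite{nwy} analyzed a single-layer HCoN trained by stochastic gradient descent (SGD). Their main theorem bounds the generalization gap $G(\mc S)$, with probability at least $1-\delta$, by
\begin{equation}\label{eq:old}
\frac{\kappa}{n}+(2\kappa+\gamma)\sqrt{\frac{\ln(1/\delta)}{2n}},
\qquad
\kappa=\frac{2\alpha_\ell^2\alpha_\sigma^2}{\beta}\left[(1+\eta\beta g_{\max}^2)^T-1\right].
\end{equation}
The constants $\alpha_\ell,\alpha_\sigma,\beta,\gamma$ depend on the loss and the activation, and $g_{\max}$ bounds the norm of the filtered features. For small steps and $g_{\max}$ of order one, \eqref{eq:old} is vacuous once $\tau=\eta\beta T$ exceeds a multiple of $\ln n$. Distribution-dependent bounds and an analysis of momentum are listed in \cite{nwy} as open problems.

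In this paper we give a bound that addresses both. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the second moment matrix of the filtered features. Theorem~\ref{thm:upper} implies that, with probability at least $1-\delta$,
\begin{equation}\label{eq:new}
|G(\mc S)|\le C\gamma\left[\sqrt{\frac1n\sum_{\tau\lambda_j>1}\ln(1+\tau\lambda_j)}
+\frac1n\sum_{\tau\lambda_j\le1}\tau\lambda_j+\sqrt{\frac{\ln(e/\delta)}{n}}\right],
\end{equation}
where $C$ is an absolute constant. No assumption is added to those of \cite{nwy}. The main point is that the second sum appears outside the square root. For example, take $T=n$ and $\tau=\sqrt n$, with one eigenvalue equal to $1$ and $\sqrt n$ eigenvalues equal to $1/\sqrt n$. Then \eqref{eq:old} is exponentially large, and the usual norm and dimension bounds give $n^{-1/4}$ at best. The bound \eqref{eq:new} gives $\sqrt{\ln n/n}$. Theorem~\ref{thm:lower} provides a nearly matching lower bound for each spectrum separately.

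Section~2 discusses earlier work, and Section~3 fixes the model and the assumptions. The upper and lower bounds are proved in Section~4 and evaluated on examples in Section~5. Section~6 lists what remains open.

\section{Related Work}

The bound \eqref{eq:old} rests on uniform stability \cite{be}, which was developed for SGD by Hardt, Recht and Singer \cite{hrs} and for graph networks by Verma and Zhang \cite{vz}; see \cite{ylfz} for deep graph networks. The stability constant is $O(\eta T/n)$ for smooth convex losses, while the constant-step estimate for nonconvex losses is exponential. Sharper concentration inequalities \cite{fv,bkz} remove the factor $\kappa$ from the $n^{-1/2}$ term of \eqref{eq:old}, but they keep a term of order at least $\kappa/n$.

Several works refine stability by using the data. Kuzborskij and Lampert \cite{kl} use the curvature at initialization and steps of order $1/t$. Richards and Rabbat \cite{rr} bound the expected gap of full-batch gradient descent by $(\eta T/n)e^{O(\eta T\varepsilon)}$ when the empirical Hessian is at least $-\varepsilon I$. This is the closest precursor of our case $k=0$. A single strongly nonconvex direction makes that bound exponential again. Vary et al.\ \cite{vfkr} obtain effective-dimension bounds for multipass SGD under strong convexity or a Polyak--{\L}ojasiewicz condition. We assume neither.

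Uniform convergence gives another route. On a ball of radius $b$, linear predictors with a Lipschitz loss and bounded features have gap $O(b/\sqrt n)$ \cite{bm}. This yields $\tau/\sqrt n$ in general, and $\sqrt{\tau/n}$ when the steps are small enough for a descent argument to give $b=O(\sqrt\tau)$. For monotone activations in dimension $d$, pseudo-dimension arguments \cite{haussler} give about $\sqrt{d/n}$. Norm-based PAC-Bayes bounds for hypergraph networks appear in \cite{wat}. None of these bounds has the fast tail term of \eqref{eq:new}.

Our proof borrows several ideas. Amir, Livni and Srebro \cite{als} compare gradient descent on a convex generalized linear model with its population trajectory. A single reference trajectory is not enough when some directions are unstable. We use a family of them, one for each possible path of the unstable coordinates, and control its Gaussian width by a Gronwall inequality. Uniform convergence of gradients is studied in \cite{fss}. Splitting a spectrum into head and tail is familiar from kernel methods and linear regression \cite{mendelson,bllt}. Lemma~\ref{lm:trim} adapts the barrier method of \cite{bss,sv}, and discarding samples to control a covariance is standard in robust statistics \cite{dkp}. The lower bound uses the differentiation formula of Margulis and Russo \cite{russo}.

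\section{Hypergraph Collaborative Networks}

\subsection{The Model}

Consider a hypergraph with $N$ vertices, $M$ hyperedges and incidence matrix $H\in\{0,1\}^{N\times M}$. Let $D_V$ and $D_E$ be the diagonal matrices of vertex and hyperedge degrees, all positive. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The normalized matrix $\tilde H=D_V^{-1/2}HD_E^{-1/2}$ has $\|\tilde H\|=1$. Given vertex features $X_V\in\R^{N\times F_V}$ and hyperedge features $X_E\in\R^{M\times F_E}$, put $d=F_V+F_E$ and
\begin{equation}\label{eq:Z}
Z=\tilde H\left(\tilde H^\top X_V\quad D_E^{-1/2}X_E\right)\in\R^{N\times d}.
\end{equation}
Let $x_v^\top$ be the row of $Z$ at vertex $v$. As in the proofs of \cite{nwy}, the output is scalar:
\[
f(v|\theta)=\sigma(x_v^\top\theta),\qquad\theta\in\R^d.
\]
The second factor in \eqref{eq:Z} has norm at most $g_{\max}=(\|X_V\|^2+\|X_E\|^2)^{1/2}$, so $\|x_v\|\le g_{\max}$. The case $F_E=0$ is the hypergraph convolution network. The hyperedge encoder is treated by exchanging vertices and hyperedges.

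\subsection{The Activation and the Loss}

We keep the assumptions of \cite{nwy}. The loss $\ell:[y_{\min},y_{\max}]^2\to[0,\gamma]$ is continuous. In its first argument it is $\alpha_\ell$-Lipschitz and has a $\nu_\ell$-Lipschitz derivative. The activation $\sigma$ maps into $[y_{\min},y_{\max}]$, is $\alpha_\sigma$-Lipschitz and has a $\nu_\sigma$-Lipschitz derivative. Put $\phi(u,y)=\ell(\sigma(u),y)$ and $\phi'=\partial\phi/\partial u$. By the chain rule,
\begin{equation}\label{eq:phi}
0\le\phi\le\gamma,\qquad |\phi'(u,y)-\phi'(u',y)|\le\beta|u-u'|,\qquad\beta=\alpha_\ell\nu_\sigma+\nu_\ell\alpha_\sigma^2 .
\end{equation}
Only \eqref{eq:phi} is used, and we take $\beta,\gamma>0$.

\subsection{The SGD Algorithm}

The training set $\mc S$ consists of $n$ i.i.d.\ samples $z_i=(v_i,y_i)$ from a distribution $\mc D$. The randomization $A=(i_1,\dots,i_T)$ consists of independent uniform elements of $[n]=\{1,\dots,n\}$ and is independent of $\mc S$. From a fixed $\theta_0$, the iterates are
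\begin{equation}\label{eq:sgd}
\theta_t=\theta_0-\eta\sum_{s=1}^t\pi_{t,s}\,\nabla_\theta\ell(f(v_{i_s}|\theta_{s-1}),y_{i_s}),
\end{equation}
with deterministic weights $|\pi_{t,s}|\le1$. Plain SGD is the case $\pi_{t,s}=1$. A schedule $\eta_s\le\eta$ has $\pi_{t,s}=\eta_s/\eta$. Heavy-ball momentum with parameter $\mu\in[0,1)$ and step $(1-\mu)\eta$ has $\pi_{t,s}=1-\mu^{t-s+1}$. The risks and the gap are
\[
R=\E_{(v,y)\sim\mc D}\,\phi(x_v^\top\theta_T,y),\qquad
\Remp=\frac1n\sum_{i=1}^n\phi(x_{v_i}^\top\theta_T,y_i),\qquad
G(\mc S)=\E_A[R-\Remp].
\]

\section{Main Results}

Let $\Sigma=\E_{\mc D}[x_vx_v^\top]$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, and set $\lambda_{d+1}=0$. Put $\tau=\eta\beta T$ and $n_0=\min\{n,T\}$. For $0\le k\le d$, define
\[
\Lambda_k=\sum_{j\le k}\ln(1+\tau\lambda_j),\qquad
m_k=\sum_{j>k}\tau\lambda_j,\qquad
\rho_k=\max\{1,\tau\lambda_{k+1}\}.
\]
We call the first $k$ eigendirections the head and the others the tail. Lemmas~\ref{lm:trim}--\ref{lm:signs} are general estimates. Lemmas~\ref{lm:family} and~\ref{lm:track} show that the tail stays near a small family of reference trajectories, whatever the head does. The upper bound follows in Theorem~\ref{thm:upper} and the lower bound in Theorem~\ref{thm:lower}.

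\subsection{Preliminary Estimates}

Throughout, $c$ and $C$ are positive absolute constants that may change between lines, $q\ge1$, and $r=q-1$. We write $\B$ for a Euclidean unit ball and $\odot$ for the entrywise product. The Gaussian width of a bounded set is $\w(\mc X)=\E\sup_{x\in\mc X}g^\top x$, where $g$ is standard Gaussian. It is translation invariant and additive under Minkowski sums, and $\w(Q\B)\le\|Q\|_F$. We use the following standard facts; see \cite{lt,blm} for the first three.
\begin{enumerate}
\item[(F1)] If $\psi$ is a $\chi$-Lipschitz map between Euclidean spaces, then $\w(\psi(\mc X))\le\chi\w(\mc X)$ (Sudakov--Fernique). For a vector $\epsilon$ of independent uniform signs, $\E\sup_{x\in\mc X}\epsilon^\top x\le\sqrt{\pi/2}\,\w(\mc X)$.
\item[(F2)] The set $\mc X$ contains an $\varepsilon$-net of cardinality at most $\exp(C\w(\mc X)^2/\varepsilon^2)$ (Sudakov).
\item[(F3)] Let $\xi$ be standard Gaussian or a vector of independent uniform signs, and let $f_1,\dots,f_K$ be convex and $\chi$-Lipschitz. Then $\|\max_i|f_i(\xi)-\E f_i(\xi)|\|_{L_q}\le C\chi\sqrt{q+\ln K}$ (Gaussian or Talagrand concentration, with a union bound).
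\item[(F4)] If $X\ge0$ and $\E e^X\le e^a$, then $\|X\|_{L_q}\le a+r$. This is Jensen's inequality for $(\ln t)^q$, which is concave on $[e^r,\infty)$, at $t=e^{X+r}$.
\item[(F5)] If nonnegative numbers satisfy $e_t\le f_t+\frac aT\sum_{s<t}e_s$ for $0\le t\le T$, then $e_t\le f_t+\frac{ae^a}{T}\sum_{s<t}f_s$ (Gronwall).
\end{enumerate}

The first lemma controls an empirical second moment matrix, with no dimensional factor, by discarding a few samples.

\begin{lemma}\label{lm:trim}
Let $b_1,\dots,b_h$ be i.i.d.\ vectors with $\Gamma=\E b_1b_1^\top\preceq\rho I$ and $\tr\Gamma=m$, where $\rho\ge1$. There is a set $B\subset[h]$, determined by these vectors, such that the matrix $V$ with rows $b_j^\top$, $j\notin B$, satisfies
\[
\|V\|^2\le3\rho h,\qquad \big\||B|+\|V\|_F^2/h\big\|_{L_q}\le C\rho(m+r).
\]
\end{lemma}

\begin{proof}
Start from $P_0=hI$. Given $P_{j-1}\succ0$, set $\tilde P_j=P_{j-1}+2\Gamma$ and $t_j=b_j^\top\tilde P_j^{-1}b_j$. If $t_j\le1/2$, let $P_j=\tilde P_j-b_jb_j^\top$. Otherwise put $j$ in $B$ and let $P_j=\tilde P_j$. In both cases $P_j\succ0$. Since $P_h=h(I+2\Gamma)-V^\top V$, we get $\|V\|^2\le3\rho h$.

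Let $X_j=2^{|B\cap[j]|}/\det P_j$ and $\bar t_j=\tr(\tilde P_j^{-1}\Gamma)=\E[t_j\mid b_1,\dots,b_{j-1}]$. We have
\[
\frac{\det P_{j-1}}{\det\tilde P_j}=\det\big(I-2\tilde P_j^{-1/2}\Gamma\tilde P_j^{-1/2}\big)\le e^{-2\bar t_j}.
\]
The ratio $X_j/X_{j-1}$ is this quantity times $(1-t_j)^{-1}$ if $t_j\le1/2$, and times $2$ otherwise. Either factor is at most $1+2t_j$, so $X_j$ is a supermartingale. As $P_h\preceq h(I+2\Gamma)$, it follows that $\E2^{|B|}\le\det(I+2\Gamma)\le e^{2m}$.

Every row of $V$ has squared norm at most $3\rho h$. Hence $\|V\|_F^2/h\le3\rho X$, where $X=\sum_{j\le h}\min\{1,\|b_j\|^2/(3\rho h)\}$. From $e^t\le1+2t$ on $[0,1]$ we get $\E e^X\le e^m$. Now apply (F4) to $|B|\ln2$ and to $X$.
\end{proof}

For $P\succeq0$, write $\ld(P)=\ln\det(I+P)$. This function is monotone in $P$. It satisfies $\ld(QQ^\top)=\ld(Q^\top Q)$ and $\ld(tP)\le\max\{1,t\}\ld(P)$ for $t\ge0$.

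\begin{lemma}\label{lm:ld}
(a) For $P,P'\succeq0$, both $\ld(P+P')$ and $\ld(P^{1/2}P'P^{1/2})$ are at most $\ld(P)+\ld(P')$.

(b) Let $a_1,\dots,a_h$ be i.i.d.\ with $\E a_1a_1^\top=\Gamma$, and let $\nu_1,\dots,\nu_h\ge0$ be constants with sum $\nu$. Then $\|\ld(\sum_j\nu_ja_ja_j^\top)\|_{L_q}\le\ld(\nu\Gamma)+r$.
\end{lemma}

\begin{proof}
(a) Let $W=(I+P')^{1/2}$. Then $\ld(P+P')-\ld(P')=\ld(P^{1/2}W^{-2}P^{1/2})\le\ld(P)$. Also
\[
\ld(P^{1/2}P'P^{1/2})\le\ld(P^{1/2}W^2P^{1/2})=\ld(WPW)\le\ln\det(W(I+P)W).
\]
(b) For fixed $P\succ0$,
\[
\E\det(P+\nu_ja_ja_j^\top)=\det P\,\big(1+\nu_j\tr(P^{-1}\Gamma)\big)\le\det(P+\nu_j\Gamma).
\]
Integrating one vector at a time gives $\E\det(I+\sum_j\nu_ja_ja_j^\top)\le\det(I+\nu\Gamma)$. Apply (F4).
\end{proof}

\begin{lemma}\label{lm:width}
Let $\psi$ be a $1$-Lipschitz map between Euclidean spaces with $\|\psi\|\le\sqrt h$ everywhere. For a bounded set $\mc X$ and matrices $Q_1,Q_2$,
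\[
\w\big(\psi(Q_1\B+Q_2\B+\mc X)\big)\le\w(\mc X)+C\sqrt{h\,\big[\ld(Q_1^\top Q_1/h)+\ld(Q_2^\top Q_2/h)\big]}.
\]
\end{lemma}

\begin{proof}
We have $Q_1\B+Q_2\B\subset Q\B$ for $Q=\sqrt2\,(Q_1\ Q_2)$. Let $\sqrt h\,s_j$ be the semi-axes of this ellipsoid. By Lemma~\ref{lm:ld}(a), $D=\sum_j\ln(1+s_j^2)$ is at most twice the bracket in the statement. Let $\mc E_1$ and $\mc E_2$ be the projections of $Q\B$ on the axes with $s_j>1$ and $s_j\le1$. Then $\w(\mc E_2)\le C\sqrt{hD}$. If no $s_j$ exceeds $1$, (F1) finishes the proof.

Otherwise $\mc E_1$ has dimension $l$ with $1\le l\le D/\ln2$. Take a maximal $\sqrt h$-separated subset of $\mc E_1$. The $l$-dimensional balls of radius $\sqrt h/2$ around its points have disjoint interiors and lie in $\frac32\mc E_1$. So the subset has at most $\prod_{s_j>1}3s_j\le e^{CD}$ points. Thus $Q\B$ is covered by at most $e^{CD}$ translates of $\mc E_0$, the sum of $\mc E_2$ and an $l$-dimensional ball of radius $\sqrt h$. Note that $\w(\mc E_0)\le C\sqrt{hD}$.

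By (F1), each set $\psi(u+\mc E_0+\mc X)$ has width at most $\w(\mc X)+C\sqrt{hD}$. Its support function is convex and $\sqrt h$-Lipschitz. By (F3), taking the union adds at most $C\sqrt{h(1+D)}\le C\sqrt{hD}$.
\end{proof}

The next lemma will bound gradient fluctuations. It is important that the width enters the bound for $\Xi^2$ only to the first power.

\begin{lemma}\label{lm:signs}
Let $\epsilon$ be a vector of independent uniform signs. Let $\Pi$ be a fixed matrix with $\|\Pi\|\le\sqrt2$ such that $\zeta=\Pi\epsilon$ takes values in $\{\pm1\}^h$. For $\mc X\subset[-1,1]^h$ and a matrix $V$ with $h$ rows, put
\[
\Theta_\pm=\sup_{x\in\mc X}\pm\zeta^\top x,\qquad\Xi=\sup_{x\in\mc X}\|V^\top(\zeta\odot x)\|.
\]
Then $0\le\E\Theta_\pm\le C\w(\mc X)$, $\|\Theta_\pm\|_{L_q}\le C(\w(\mc X)+\sqrt{qh})$, and
\[
\|\Xi^2\|_{L_q}\le C\big[\|V\|_F^2+\|V\|^2(\w(\mc X)+r)\big].
\]
\end{lemma}

\begin{proof}
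The functions $\Theta_\pm$ are convex and $\sqrt{2h}$-Lipschitz in $\epsilon$, so the first two claims follow from (F1) and (F3).

By (F2), $\mc X$ contains a $\sqrt{\w(\mc X)}$-net with at most $e^{C\w(\mc X)}$ points. (If the width is zero, $\mc X$ is a point.) Passing to the net changes $\Xi$ by at most $\|V\|\sqrt{\w(\mc X)}$. For fixed $x$, the function $\epsilon\mapsto\|V^\top\diag(x)\Pi\epsilon\|$ is convex and $\sqrt2\|V\|$-Lipschitz, with mean at most $\sqrt2\|V\|_F$. Hence (F3) gives
\[
\|\Xi\|_{L_{2q}}\le\sqrt2\|V\|_F+C\|V\|\sqrt{\w(\mc X)+q}.
\]
Square this, and use $q=r+1$ and $\|V\|\le\|V\|_F$.
\end{proof}

\subsection{Stability of the Tail}\label{sec:tail}

Fix $k$ and abbreviate $\Lambda=\Lambda_k$, $m=m_k$ and $\rho=\rho_k$. We write $X\lesssim X'$ for $X\le e^{C\rho}X'$, and we set
\[
\mathsf E=\sqrt{n_0\Lambda}+m+r+\sqrt{nr}.
\]

\paragraph{Scaling.}
Replace $\phi(u,y)$ by $\phi(\sqrt{\gamma/\beta}\,u,y)/\gamma$, $x_v$ by $\sqrt\tau\,x_v$, and $\theta$ by $\sqrt{\beta/(\gamma\tau)}\,\theta$. This divides the risks by $\gamma$. It preserves \eqref{eq:phi} and \eqref{eq:sgd}, now with $\gamma=\beta=1$ and $\eta=1/T$. Moreover $|\phi'|\le1$, because for $t=\phi'(u,y)$ we have
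\[
1\ge\phi(u+t,y)-\phi(u-t,y)\ge2t^2-t^2.
\]
In an eigenbasis of $\Sigma$, write a rescaled feature vector as $x=(a,b)$, with head $a\in\R^k$ and tail $b$. Then
\[
\ld(\E aa^\top)=\Lambda,\qquad\E bb^\top\preceq\rho I,\qquad\E\|b\|^2=m.
\]

\paragraph{The double sample.}
Let $\tilde{\mc S}=(z_j)_{j\in J_1}$ be i.i.d.\ from $\mc D$, where $J_1=[n]\times\{\pm1\}$ consists of $n$ pairs. Denote the features and the loss function of $z_j$ by $x_j=(a_j,b_j)$ and $\phi_j$. Let $\epsilon\in\{\pm1\}^n$ be uniform and independent of $(\tilde{\mc S},A)$. We realize the training set as $\mc S=(z_{(i,\epsilon_i)})_{i\le n}$, so step $t$ uses the index $j_t=(i_t,\epsilon_{i_t})$. Put $\zeta_{(i,\pm1)}=\pm\epsilon_i$. Thus $\zeta_j=1$ exactly on the training indices, and every subvector of $\zeta$ has the form required in Lemma~\ref{lm:signs}.

For a function $X$ of $(\tilde{\mc S},\epsilon,A)$, define the norm $\mn X=\|\E_A|X|\|_{L_q}$. The inequalities of Jensen, Minkowski and Cauchy--Schwarz give
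\begin{equation}\label{eq:mixed}
\mn X\le\|X\|_{L_q},\qquad\mn X\le\mn{\,\|X\|_{L_q(\epsilon)}},\qquad\mn{\sqrt{|XX'|}}\le\sqrt{\mn X\,\mn{X'}}.
\end{equation}
Here $L_q(\epsilon)$ integrates over $\epsilon$ only.

Let $J_2\subset J_1$ be a union of exactly $n_0$ pairs, determined by $A$, that contains every visited pair. Put $h_1=2n$ and $h_2=2n_0$. For $l=1,2$, apply Lemma~\ref{lm:trim} to $(b_j)_{j\in J_l}$, conditionally on $A$, and call the discarded set $B_l$. Set
\[
K_1=J_1\setminus B_1,\qquad K_2=J_2\setminus(B_1\cup B_2)\subset K_1.
\]
Let $U_l$ and $V_l$ have rows $a_j^\top$ and $b_j^\top$ for $j\in K_l$. Then
\begin{equation}\label{eq:trim}
\|V_l\|^2\le3\rho h_l,\qquad\mn{\,|B_l|+\|V_l\|_F^2/h_l}\lesssim m+r .
\end{equation}
None of these objects depends on $\epsilon$. The set $K_1$ does not depend on $A$ either.

\paragraph{Splitting the iterates.}
By \eqref{eq:sgd}, $\theta_t-\theta_0=-T^{-1}\sum_{s\le t}\pi_{t,s}c_sx_{j_s}$, where $c_s=\phi_{j_s}'(x_{j_s}^\top\theta_{s-1})\in[-1,1]$. Write this vector as $(\alpha_t,\,o_t+w_t)$. Here $\alpha_t$ is the head, $o_t$ collects the tail terms with $j_s\in B_1$, and $w_t$ collects those with $j_s\in K_1$.

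Let $\nu_j$ be the fraction of the $T$ steps that visit the pair containing $j$. Then $\sum_{j\in J_1}\nu_j=2$ and $\E_A\nu_j=1/n$. Define
\[
\Gamma_a=\sum_{j\in J_1}\nu_ja_ja_j^\top,\qquad\Gamma_b=\sum_{j\in J_1}\nu_jb_jb_j^\top,\qquad\omega=\sum_{j\in B_1}\nu_j.
\]
For every vector $u$, we have $u^\top\alpha_t\le\sum_j\nu_j|u^\top a_j|\le(2u^\top\Gamma_au)^{1/2}$. Hence $\alpha_t\in(2\Gamma_a)^{1/2}\B$. In the same way, $o_t\in(\omega\Gamma_b)^{1/2}\B$. The preactivations $p_t=(x_j^\top\theta_t)_{j\in K_1}$ therefore satisfy
\begin{equation}\label{eq:split}
p_t=u_t+V_1w_t,\qquad u_t\in\mc U:=p_0+U_1(2\Gamma_a)^{1/2}\B+V_1(\omega\Gamma_b)^{1/2}\B .
\end{equation}
We use nothing else about the path $(u_t)$, which may be very sensitive to $\epsilon$.

\paragraph{Reference trajectories.}
Let $\phi$ and $\phi'$ act on $\R^{K_1}$ coordinatewise, through $\phi_j$ and $\phi_j'$. The reference trajectory is driven by the realized path $(u_t)$, but its gradients are averaged over the double sample:
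\[
\bar p_t=u_t+V_1\bar w_t,\qquad\bar w_t=-\frac1{2nT}\sum_{s=1}^t\pi_{t,s}V_1^\top\phi'(\bar p_{s-1}).
\]
By induction $\bar p_t\in\mc P_t$, where $\mc W_0=\{0\}$ and, with Minkowski sums,
\[
\mc P_t=\mc U+V_1\mc W_t,\qquad\mc W_t=-\frac1{2nT}\sum_{s=1}^t\pi_{t,s}V_1^\top\phi'(\mc P_{s-1}).
\]
These sets are determined by $(\tilde{\mc S},A)$. They account for all paths in $\mc U$, and yet their widths obey essentially the same bound as for a single time.

\begin{lemma}[Width of the reference family]\label{lm:family}
There is a function $\hat\Lambda\ge0$ of $(\tilde{\mc S},A)$ with $\mn{(n_0\hat\Lambda)^{1/2}}\lesssim\mathsf E$ such that
\[
\w\big(\psi(\mc P_t)|_{K_l}\big)\lesssim(h_l\hat\Lambda)^{1/2}
\qquad\text{for }\psi\in\{\phi,\phi'\},\quad l\in\{1,2\},\quad 0\le t\le T.
\]
\end{lemma}

\begin{proof}
Let
\[
\hat\Lambda=\sum_{l=1}^2\ld\Big(h_l^{-1}\sum_{j\in J_l}a_ja_j^\top\Big)+\ld(\Gamma_a/2)+\ld(\omega\Gamma_b/2).
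\]
Apply Lemma~\ref{lm:width} on $\R^{K_l}$ with $h=h_l$, $Q_1=U_l(2\Gamma_a)^{1/2}$ and $Q_2=V_l(\omega\Gamma_b)^{1/2}$. Lemma~\ref{lm:ld}(a) gives $\ld(Q_1^\top Q_1/h_l)\le4\hat\Lambda$. By \eqref{eq:trim}, $\ld(Q_2^\top Q_2/h_l)\le\ld(3\rho\omega\Gamma_b)\le6\rho\hat\Lambda$. Together with (F1), this yields
\begin{align}
\w\big(\psi(\mc P_t)|_{K_l}\big)&\le\sqrt{3\rho h_l}\,\w(\mc W_t)+C(\rho h_l\hat\Lambda)^{1/2},\label{eq:w1}\\
\w(\mc W_t)&\le\frac{\sqrt{3\rho h_1}}{h_1T}\sum_{s<t}\w(\phi'(\mc P_s)).\label{eq:w2}
\end{align}
Substituting \eqref{eq:w1} with $l=1$ into \eqref{eq:w2} gives
\[
\w(\mc W_t)\le C\rho\hat\Lambda^{1/2}+\frac{3\rho}T\sum_{s<t}\w(\mc W_s).
\]
So $\w(\mc W_t)\lesssim\hat\Lambda^{1/2}$ by (F5), and \eqref{eq:w1} gives the width bounds.

It remains to estimate $\hat\Lambda$. By Lemma~\ref{lm:ld}(b), applied conditionally on $A$, each of its first three terms has $L_q$ norm at most $\Lambda+r$. The last term vanishes if $m=0$. Otherwise put $\omega_0=(m+r)/n$. Since $\E_A\omega=|B_1|/n$, \eqref{eq:trim} gives $\mn\omega\lesssim\omega_0$. Furthermore,
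\[
\ld(\omega\Gamma_b/2)\le(1+\omega/\omega_0)\ld(\omega_0\Gamma_b/2),\qquad
\|\ld(\omega_0\Gamma_b/2)\|_{L_q}\le\omega_0m+r,
\]
where we used Lemma~\ref{lm:ld}(b) and $\ld\le\tr$. By \eqref{eq:mixed}, $\mn{\hat\Lambda^{1/2}}\lesssim(\Lambda+r+\omega_0m)^{1/2}$. Finally, $(n_0\omega_0m)^{1/2}\le m+r$.
\end{proof}

\begin{lemma}[Tracking]\label{lm:track}
The differences $\Delta_t=w_t-\bar w_t$ satisfy $\mn{\,n_0\|\Delta_T\|^2}\lesssim\mathsf E$.
\end{lemma}

\begin{proof}
Restrict $\zeta$ to $K_1$ and condition on $(\tilde{\mc S},\epsilon)$. Given the earlier steps, the vector $g_s=\mathbf 1\{j_s\in K_1\}c_sb_{j_s}$ has mean
\[
\bar g_s=\frac1{2n}V_1^\top\big((\mathbf 1+\zeta)\odot\phi'(p_{s-1})\big)
\]
and expected squared norm at most $\|V_1\|_F^2/n$. Put $\xi_t=T^{-1}\sum_{s\le t}\pi_{t,s}(g_s-\bar g_s)$. Martingale differences are orthogonal, so $\E_A\|\xi_t\|^2\le\|V_1\|_F^2/(nT)$. Since $n_0\le T$, \eqref{eq:trim} gives
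\begin{equation}\label{eq:noise}
\mn{\,n_0\|\xi_t\|^2}\lesssim m+r.
\end{equation}

Let $\Xi_s=\sup_{x\in\phi'(\mc P_s)}\|V_1^\top(\zeta\odot x)\|$. As $\mc P_s$ does not depend on $\epsilon$, Lemmas~\ref{lm:signs} and~\ref{lm:family} give
\[
\frac{n_0}{n^2}\|\Xi_s^2\|_{L_q(\epsilon)}
\lesssim\frac{n_0}{n^2}\Big[\|V_1\|_F^2+n\big((n\hat\Lambda)^{1/2}+r\big)\Big]
\le\frac{\|V_1\|_F^2}n+(n_0\hat\Lambda)^{1/2}+r .
\]
By \eqref{eq:mixed}, \eqref{eq:trim} and Lemma~\ref{lm:family},
\begin{equation}\label{eq:Xi}
\mn{\,n_0\Xi_s^2/n^2}\lesssim\mathsf E.
\end{equation}

Subtracting the formulas for $w_t$ and $\bar w_t$ gives
\[
\Delta_t=-\xi_t-\frac1{2nT}\sum_{s=0}^{t-1}\pi_{t,s+1}V_1^\top
\Big[(\mathbf 1+\zeta)\odot\big(\phi'(p_s)-\phi'(\bar p_s)\big)+\zeta\odot\phi'(\bar p_s)\Big].
\]
By \eqref{eq:split}, the path $u_s$ cancels in the difference $p_s-\bar p_s=V_1\Delta_s$. Using $\|V_1\|^2\le6\rho n$, we obtain
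\[
\|\Delta_t\|\le\|\xi_t\|+\frac1{2nT}\sum_{s<T}\Xi_s+\frac{6\rho}T\sum_{s<t}\|\Delta_s\|.
\]
By (F5) and Cauchy--Schwarz,
\[
\|\Delta_T\|^2\lesssim\|\xi_T\|^2+\frac1T\sum_{s<T}\big(\|\xi_s\|^2+\Xi_s^2/n^2\big).
\]
The claim follows from \eqref{eq:noise} and \eqref{eq:Xi}.
\end{proof}

\subsection{Generalization Gap}

\begin{theorem}[Generalization Gap]\label{thm:upper}
There is an absolute constant $C$ with the following property. For every single-layer HCoN satisfying \eqref{eq:phi} and trained by \eqref{eq:sgd}, for all $\mc D,n,T,\eta$, and for every $0\le k\le d$,
\begin{equation}\label{eq:mean}
|\E_{\mc S}G(\mc S)|\le\frac\gamma n\min\Big\{n_0,\;e^{C\rho_k}\big(\sqrt{n_0\Lambda_k}+m_k\big)\Big\}.
\end{equation}
Moreover, for $0<\delta<1$, with probability at least $1-\delta$ over $\mc S$,
\begin{equation}\label{eq:hp}
|G(\mc S)|\le\E_A|R-\Remp|\le\gamma e^{C\rho_k}\left(\frac{\sqrt{n_0\Lambda_k}+m_k}n+\sqrt{\frac{\ln(e/\delta)}n}\right).
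\end{equation}
\end{theorem}

\begin{proof}
We use the scaling and notation of Section~\ref{sec:tail}. Let $Y=\sum_{j\in J_1}\zeta_j\phi_j(x_j^\top\theta_T)$. The $n$ samples with $\zeta_j=-1$ are i.i.d.\ from $\mc D$ and independent of $(\mc S,A)$. Hence $\E[Y\mid\mc S,A]=-n(R-\Remp)$, and
\begin{equation}\label{eq:sym}
n\,\E_{\mc S}G=-\E Y,\qquad n\,\big\|\E_A|R-\Remp|\big\|_{L_q}\le\mn Y.
\end{equation}
Write $Y=Y_0+Y_1+Y_2$, where
\[
Y_0=\sum_{j\notin J_2}\zeta_j\phi_j(x_j^\top\theta_T),\qquad Y_1=\sum_{j\in K_2}\zeta_j\phi_j(\bar p_{T,j}).
\]

First, condition on $\tilde{\mc S}$, $A$ and the signs of the pairs in $J_2$. This fixes $\theta_T$, and $Y_0$ becomes a sum of at most $n$ independent signs with coefficients in $[-1,1]$. So $\E Y_0=0$ and $\mn{Y_0}\le C\sqrt{nq}$. Each pair in $J_2$ contributes at most $1$ to $|Y-Y_0|$, which proves the bound $\gamma n_0/n$ in \eqref{eq:mean}.

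Second, $-\Theta_-\le Y_1\le\Theta_+$, where $\Theta_\pm$ are as in Lemma~\ref{lm:signs} for the set $\phi(\mc P_T)|_{K_2}$. By that lemma, Lemma~\ref{lm:family} and \eqref{eq:mixed}, we have $|\E Y_1|\lesssim\mathsf E$ and $\mn{Y_1}\lesssim\mathsf E+\sqrt{nq}$.

Third, let $\Xi_*$ be the quantity $\Xi$ of Lemma~\ref{lm:signs} for the matrix $V_2$ and the set $\phi'(\mc P_T)|_{K_2}$. Then
\[
\|\Xi_*^2/n_0\|_{L_q(\epsilon)}\lesssim\|V_2\|_F^2/n_0+(n_0\hat\Lambda)^{1/2}+r,
\]
so $\mn{\Xi_*^2/n_0}\lesssim\mathsf E$. On $K_2$ we have $p_T-\bar p_T=V_2\Delta_T$. Taylor's formula gives
\begin{align*}
|Y_2|&\le|B_1|+|B_2|+\Xi_*\|\Delta_T\|+\tfrac12\|V_2\Delta_T\|^2\\
&\le|B_1|+|B_2|+\Xi_*^2/n_0+4\rho n_0\|\Delta_T\|^2 .
\end{align*}
Thus $\mn{Y_2}\lesssim\mathsf E$ by \eqref{eq:trim} and Lemma~\ref{lm:track}.

For $q=1$ we have $\mathsf E=\sqrt{n_0\Lambda}+m$, and \eqref{eq:mean} follows from \eqref{eq:sym}. For $1\le q\le n$ we obtain $\mn Y\lesssim\sqrt{n_0\Lambda}+m+\sqrt{nq}$. Markov's inequality gives $\Pr(X>e\|X\|_{L_q})\le e^{-q}$ for $X\ge0$. Taking $q=\ln(e/\delta)$ proves \eqref{eq:hp} when this $q$ is at most $n$. Otherwise \eqref{eq:hp} is trivial.
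\end{proof}

Taking $k=\#\{j:\tau\lambda_j>1\}$ gives $\rho_k=1$ and proves \eqref{eq:new}. The choice $k=d$ ignores the tail analysis and gives $m_d=0$ and $\Lambda_d\le\tau g_{\max}^2$. Since $\kappa\ge2\alpha_\ell^2\alpha_\sigma^2\tau g_{\max}^2/\beta$, even this choice implies \eqref{eq:old} for $\delta\le1/2$, up to a factor depending only on $\ell$ and $\sigma$. We have not optimized $C$.

The hypergraph itself limits the size of the head. Let $s_j(\cdot)$ denote the $j$-th largest singular value, taken to be zero beyond the rank. Let $p_{\max}$ be the largest probability of a vertex under $\mc D$.

\begin{corollary}\label{cor:H}
Suppose that $0\le k\le d$ and $\tau p_{\max}g_{\max}^2\,s_{k+1}(\tilde H)^2\le1$. Then, with probability at least $1-\delta$,
\[
|G(\mc S)|\le C\gamma\left(\sqrt{\frac{k\ln(1+\tau\tr\Sigma)+\ln(e/\delta)}n}+\frac{\tau\tr\Sigma}n\right).
\]
\end{corollary}

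\begin{proof}
We have $\Sigma\preceq p_{\max}Z^\top Z$, and $s_j(Z)\le g_{\max}s_j(\tilde H)$ by \eqref{eq:Z}. Hence $\rho_k=1$. Also $\Lambda_k\le k\ln(1+\tau\tr\Sigma)$ and $m_k\le\tau\tr\Sigma$. Apply \eqref{eq:hp}.
\end{proof}

\subsection{Lower Bound}

We return to the original scaling and consider plain SGD from $\theta_0=0$. The activation and the loss are fixed:
\begin{equation}\label{eq:star}
\sigma(u)=\int_0^u\min\{1,(3/2-|s|)_+\}\,ds,\qquad\ell(\hat y,y)=2-\tfrac12(1+y\hat y)^2,\quad\hat y,y\in[-1,1].
\end{equation}
The activation is odd and nondecreasing, has range $[-1,1]$, and is the identity on $[-\frac12,\frac12]$. The assumptions hold with $\gamma=2$ and $\beta=3$, so $\tau=3\eta T$. A label $y=\pm1$ has loss $\varphi(yu)$, where $\varphi(u)=2-\frac12(1+\sigma(u))^2$ is nonincreasing. The label $0$ has constant loss.

Fix $\lambda_1\ge\dots\ge\lambda_d\ge0$ and any hypergraph with $\operatorname{rank}H\ge3d$, and take $F_E=0$. Choose $3d$ vertices whose rows in $\tilde H\tilde H^\top$ are linearly independent. Their vectors $x_v$ can be prescribed freely through $X_V$. Call these vertices $v_j^+,v_j^-,v_j^0$ for $j\le d$, and give them the labels $1,-1,0$.

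The construction has parameters $0<h\le1/3$ and $p_j^\pm\ge0$, subject to
\begin{equation}\label{eq:feas}
\sum_j(p_j^++p_j^-)\le\tfrac12,\qquad3hT(p_j^++p_j^-)\le\tau\lambda_j\quad\text{for all }j.
\end{equation}
The vertex $v_j^\pm$ has probability $p_j^\pm$ and feature vector $\sqrt{h/\eta}\,e_j$, where $e_j$ is the $j$-th basis vector. The vertices $v_j^0$ share the remaining probability equally. By \eqref{eq:feas}, we can give each $v_j^0$ a multiple of $e_j$ as its feature vector so that $\Sigma=\diag(\lambda_1,\dots,\lambda_d)$.

The coordinate $u^{(j)}=\sqrt{h/\eta}\,e_j^\top\theta$ changes only when SGD draws $v_j^\pm$. It is then updated by
\[
\Psi_\pm(u)=u+h\sigma'(u)(\sigma(u)\pm1).
\]
These maps are nondecreasing because $h\beta\le1$. They satisfy $\Psi_-(u)\le u\le\Psi_+(u)$ and $\Psi_-(-u)=-\Psi_+(u)$. On $[-\frac12,\frac12]$ they equal $(1+h)u\pm h$.

Let $u^{(j)}_+$ and $u^{(j)}_0$ be the final values of $u^{(j)}$ when the first training sample is set to $v_j^+$ and to $v_j^0$, with the same $z_2,\dots,z_n$ and $A$. Define the influence $\iota_j=\E[\varphi(u_0^{(j)})-\varphi(u_+^{(j)})]$.

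\begin{lemma}\label{lm:infl}
In this construction $u_+^{(j)}\ge u_0^{(j)}$, and $\E_{\mc S}G(\mc S)\ge\frac12\sum_jp_j^+\iota_j$.
\end{lemma}

\begin{proof}
Let $\theta_T'$ be obtained with the same $A$ after replacing $z_1$ by an independent copy $z_1'$. By symmetry of the indices,
\[
\E G=\E\big[\phi(x_{v_1}^\top\theta_T',y_1)-\phi(x_{v_1}^\top\theta_T,y_1)\big].
\]
Suppose that $v_1=v_j^+$. Any replacement turns some updates $\Psi_+$ of $u^{(j)}$ into $\Psi_+$, $\Psi_-$ or the identity. By monotonicity, this cannot increase the final value, so the integrand is nonnegative. The case $v_1=v_j^-$ is symmetric, and the integrand vanishes for label $0$. Now keep only the events on which $v_1=v_j^+$ and $z_1'$ has label $0$. The latter event has probability at least $1/2$.
\end{proof}

The next lemma shows that a small imbalance between the labels is amplified to order one.

\begin{lemma}\label{lm:escape}
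Let $y_1,y_2,\dots$ be i.i.d.\ signs with mean $\mu>0$. Let $u_0=0$ and $u_l=\Psi_{y_l}(u_{l-1})$. With probability at least $1-16h/\mu^2$, we have $u_l\ge1/4$ for all $l$ with $\mu(1+h)^l>2$.
\end{lemma}

\begin{proof}
Up to and including its first exit from $[-\frac12,\frac12]$, the sequence equals
\[
(1+h)^l(\mu+\xi_l)-\mu,\qquad\xi_l=h\sum_{i\le l}(1+h)^{-i}(y_i-\mu).
\]
The variance of $\xi_l$ is at most $h/2$. By Kolmogorov's inequality, $\sup_l|\xi_l|\le\mu/4$ outside an event of probability at most $8h/\mu^2$. In that case the displayed expression is always at least $-1/4$, and it exceeds $1/2$ once $\mu(1+h)^l>2$. So $u_l$ has exceeded $1/2$ by the first such $l$.

Now let $u\ge1/4$ and $s=\sigma'(u)\in[0,1]$. Hoeffding's lemma gives
\[
\E\exp\Big(-\frac{\Psi_{y_1}(u)-u}{2h}\Big)\le\exp\Big(-\frac s2\big(\sigma(u)+\mu\big)+\frac{s^2}8\Big)\le1.
\]
Thus $e^{-u_l/(2h)}$ is a supermartingale from the first time $u_l>1/2$ until $u_l$ falls below $1/4$. The probability of such a fall is at most $e^{-1/(8h)}\le8h/\mu^2$.
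\end{proof}

Put $L=\ln(en)$ and $n_1=\min\{n,T/L\}$. For $t>0$, define
\[
k(t)=\#\{j:t\lambda_j\ge1\},\qquad m(t)=\sum_j\min\{1,t\lambda_j\}.
\]

\begin{theorem}[Lower Bound for Every Spectrum]\label{thm:lower}
Let $n,T,\eta$ and $\lambda_1\ge\dots\ge\lambda_d\ge0$ be arbitrary. On every hypergraph with $\operatorname{rank}H\ge3d$, there are features and a distribution $\mc D$ with $\Sigma=\diag(\lambda_1,\dots,\lambda_d)$ for which plain SGD with \eqref{eq:star} and $\theta_0=0$ satisfies
\[
\E_{\mc S}G(\mc S)\ge\frac cn\min\Big\{n_0,\;\sqrt{n_1\,k\big(\tau/(32L)\big)}+m(\tau)\Big\}.
\]
\end{theorem}

\begin{proof}
Write $m=m(\tau)$ and $k=k(\tau/(32L))\le m$. We may assume $m>0$. It suffices to give one instance for each of the two terms.

\emph{The term $m$.} Take
\[
p_j^\pm=\frac{\min\{1,\tau\lambda_j\}}{4m},\qquad h=\frac{\min\{m,n_0\}}{15T}.
\]
Then \eqref{eq:feas} holds. Fix $j$. Let $T_1$ count the steps that use the first sample, and let $T_2$ count the other steps that draw $v_j^+$ or $v_j^-$.

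A step from $[-\frac12,\frac12]$ has length at most $3h/2$. If $3h(T_1+T_2)\le1$, both trajectories defining $\iota_j$ therefore stay in this interval. Each use of the first sample then increases their difference by at least $h/2$, and no other step decreases it. Since $\varphi'\le-1/2$ on the interval, and $u_+^{(j)}\ge u_0^{(j)}$ always,
\[
\iota_j\ge\frac h4\,\E\big[T_1\big(1-3h(T_1+T_2)\big)\big].
\]
Distinct steps have independent indices, so
\[
h\,\E[T_1(T_1+T_2)]\le\frac Tn\Big(h+\frac{hT}n+2hTp_j^+\Big)\le\frac Tn\Big(\frac1{15}+\frac1{15}+\frac1{30}\Big)=\frac T{6n}.
\]
Hence $\iota_j\ge hT/(8n)$, and Lemma~\ref{lm:infl} gives $\E G\ge\min\{m,n_0\}/(960n)$.

\emph{The term $\sqrt{n_1k}$.} Assume $k\ge1$. Let $K$ be a large absolute constant and $\varepsilon=K\sqrt{k/n_1}$. If $\varepsilon>1/2$, then $\sqrt{n_1k}\le2Km$ and the first instance suffices. Otherwise put
\[
p=\frac1{8k},\qquad h=\frac{32kL}T\le\frac{32\varepsilon^2}{K^2}\le\frac13.
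\]
For $|s|\le\varepsilon$, take $p_j^+=(1+s)p$ and $p_j^-=p$ when $j\le k$, and $p_j^\pm=0$ when $j>k$. Condition \eqref{eq:feas} holds, since $3hT\cdot\frac52p=30L$.

Let $\mc F(s)$ be the expectation of $\varphi$ at the final value of $u^{(1)}$. For this coordinate, each sample acts by $\Psi_+$ with probability $(1+s)p$, by $\Psi_-$ with probability $p$, and as the identity otherwise. Differentiating the product measure gives
\begin{equation}\label{eq:russo}
\mc F'(s)=-np\,\iota_1 .
\end{equation}

Take $s=\pm\varepsilon$, and let $n_+$ and $n_-$ count the copies of $v_1^+$ and $v_1^-$ in $\mc S$. Their sum and difference have means $(2+s)np$ and $snp$, and variances at most $\frac52np$. Since $np\varepsilon^2\ge K^2/8$, Chebyshev's inequality shows that, with probability at least $1-C/K^2$,
\[
np\le n_++n_-\le3np,\qquad\pm(n_+-n_-)\ge\varepsilon np/2 .
\]
Condition on such an $\mc S$, and extend $A$ to an infinite sequence. The labels at successive draws of $v_1^+$ or $v_1^-$ are i.i.d.\ with mean $\pm\mu$, where $\mu\ge\max\{\varepsilon/6,1/n\}$. The number $l$ of these draws in the first $T$ steps is binomial with mean at least $Tp\ge K^2/2$. Thus $l\ge Tp/2$ with probability at least $1-C/K^2$, and in that case
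\[
\mu(1+h)^l\ge\frac{e^{hTp/4}}n=\frac{e^L}n>2.
\]
We also have $16h/\mu^2\le C/K^2$. By Lemma~\ref{lm:escape} and its mirror image, the final value satisfies $\pm u^{(1)}\ge1/4$ with probability at least $15/16$, once $K$ is large enough.

Since $0\le\varphi\le2$ and $\varphi(-1/4)-\varphi(1/4)=1/2$, we get $\mc F(-\varepsilon)-\mc F(\varepsilon)\ge1/4$. By \eqref{eq:russo} and the mean value theorem, some $|s|\le\varepsilon$ has $np\,\iota_1\ge1/(8\varepsilon)$. For this $s$ we have $\iota_1=\dots=\iota_k$, and Lemma~\ref{lm:infl} gives
\[
\E G\ge\frac{kp\,\iota_1}4\ge\frac k{32n\varepsilon}=\frac{\sqrt{n_1k}}{32Kn}.\qedhere
\]
\end{proof}

To compare the two theorems, fix $n,T,\eta$ and the spectrum. Let $G^*$ be the supremum of $\E_{\mc S}G$ over all instances with this spectrum, for plain SGD with \eqref{eq:star} and $\theta_0=0$. With $\Phi(t)=n^{-1}\min\{n_0,\sqrt{n_0k(t)}+m(t)\}$, we have proved
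\begin{equation}\label{eq:sandwich}
\frac c{\sqrt L}\,\Phi\Big(\frac\tau{32L}\Big)\le G^*\le C\sqrt{\ln(e+\tau\lambda_1)}\;\Phi(\tau).
\end{equation}
The factor $1/\sqrt L$ can be dropped if $T\ge nL$. The argument $\tau/(32L)$ can be replaced by $\tau$ if no $\tau\lambda_j$ lies in $[1,32L)$. If $\tau\lambda_1\le1$, the choice $k=0$ in \eqref{eq:mean} gives the exact order
\[
G^*\asymp\frac{\min\{n,\;T,\;\eta T\tr\Sigma\}}n.
\]

\section{Examples}

We illustrate the bounds analytically; no numerical experiments are reported.

\subsection{Effect of the Spectrum}

Let $T\ge n$. Suppose that $k$ eigenvalues lie in $[32L/\tau,1]$, and that the others are at most $1/\tau$ and have sum $s$. Theorems~\ref{thm:upper} and~\ref{thm:lower} give
\[
c\min\Big\{1,\sqrt{\frac k{nL}}+\frac{\tau s}n\Big\}\le G^*\le C\Big(\sqrt{\frac{k\ln(1+\tau)}n}+\frac{\tau s}n\Big).
\]
For bounded $k$ and $s$, the gap thus stays within a logarithm of $n^{-1/2}$ until $\eta T$ is of order $\sqrt n$. Beyond that it is at most of the convex order $\eta T/n$, apart from the same logarithmic term. This covers the example in the introduction.

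Suppose instead that $\lambda_j=j^{-a}$ for a fixed $a>1$, with $32L\le\tau\le\min\{n,d\}^a$. Then $k(t)$ and $m(t)$ are of order $t^{1/a}$ for $1\le t\le\tau$. By \eqref{eq:sandwich}, $G^*$ equals $\tau^{1/(2a)}/\sqrt n$ up to powers of $L$.

\subsection{Effect of Normalization}

Scale the columns of $X_V$ and $X_E$ to unit length, as recommended in \cite{nwy}, and sample vertices uniformly. Then $\tr\Sigma=\|Z\|_F^2/N\le d/N$ and $\lambda_1\le g_{\max}^2/N$. As long as $\tau g_{\max}^2\le N$, the choice $k=0$ gives
\[
|\E_{\mc S}G(\mc S)|\le C\gamma\,\frac{\tau\,(F_V+F_E)}{Nn}.
\]
For $\eta\beta g_{\max}^2\le1$, the bound \eqref{eq:old} is informative only when $\tau g_{\max}^2=O(\ln n)$.

\section{Conclusion}

We have bounded the generalization gap of a single-layer HCoN from above and below in terms of the spectrum of its filtered features. The $k$ directions with large $\eta T\lambda_j$ can fit sampling noise and cost about $\sqrt{k/n}$. The remaining directions generalize at the convex rate, however the first $k$ behave.

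Three questions remain. 1) Determine the gap when some $\tau\lambda_j$ lie between $1$ and $32\ln(en)$. In this window our bounds match only after the logarithmic change of $\tau$ in \eqref{eq:sandwich}. We also do not know whether the logarithm in $\Lambda_k$ is necessary. 2) Extend the analysis to vector outputs and to several layers. 3) Treat Adam, whose data-dependent preconditioner is not covered by \eqref{eq:sgd}.

\end{document}
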